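# Topology of the Global Minima Manifold in Overparameterized Neural Networks: Spheres and Shortest Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the shape of the set of global minima of a network that is wider than the teacher generating its data. Şimşek et al. (2021) showed that one extra neuron per layer joins the permuted copies of the teacher into a connected set. For a two-layer network with $r$ necessary and $h$ extra neurons, we show that this set is homotopy equivalent to a wedge of $h$-dimensional spheres, and we count the spheres. For networks of any depth whose activation is tanh, the sigmoid, or another polynomial in tanh, the *entire* zero-loss set is homotopy equivalent to a product of such wedges, one per hidden layer. The number of line segments needed to join two global minima is of order $1+\max_\ell r_\ell/h_\ell$, independently of depth. With two layers it is $3r/h+O(1)$, or $4r/h+O(1)$ if the activation has a sign symmetry. For two-layer teachers with non-parallel weights, the spheres persist under every continuous non-polynomial activation, and they force saddles of order $h+1$ in smooth regularized losses.

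## 1 Introduction

Independently trained networks can often be joined by simple curves of low loss (Garipov et al., 2018). Permutation symmetry offers one explanation. In a network of minimal width the permuted copies of a solution are isolated, but a spare neuron can serve as temporary storage while two others trade places. Şimşek et al. (2021) made this precise: the zero-loss points generated by a teacher form a connected union of affine subspaces, the *expansion manifold*. For two-layer networks with a suitably asymmetric activation, they proved that there are no other global minima.

Connectedness is already attained with one spare neuron, so it does not describe what further neurons contribute. We show that they have two effects. Each one raises the dimension of the holes in the set of minima by one, and the number of segments needed to cross this set falls in inverse proportion to their number.

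### 1.1 Main Contributions

1. We find the homotopy type of the two-layer expansion manifold at every width (Theorem 3.1). With $h$ extra neurons it is $(h-1)$-connected and, for $r\ge2$, not $h$-connected. The earlier connectivity theorem is the statement in degree zero.
2. At any depth, and for activations that are polynomials in tanh, we find the homotopy type of the set of *all* global minima (Theorem 5.2). For networks with biases this covers every function the network can represent. The earlier multi-layer result shows that a subset of the minima is connected.
3. We determine the number of line segments needed to join two global minima, up to an additive constant for two layers and essentially up to a factor of two at any depth (Theorems 3.1 and 5.4).
4. In two-layer networks, the holes cannot be removed by choosing another non-polynomial activation (Theorem 4.1). They give a lower bound on the number of saddles of a prescribed order (Proposition 4.2).

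### 1.2 Related Work

The closest work after Şimşek et al. (2021) is Farrugia-Roberts (2023). He describes all parameters of a two-layer tanh network that implement a given function. He proves that they form a connected set when a neuron is redundant, and that seven segments suffice when half of the neurons are redundant. He leaves the trade-off between path length and redundancy to future work. We settle this trade-off in the worst case. Our paths are built from the exchange moves of these two papers.

Martinelli et al. (2024) and Theiss et al. (2026) catalog the redundant neurons of a hidden layer for common activations. Dereich and Kassing (2021) count the components of the set of minimal shallow ReLU representations, and Gegenfurtner et al. (2026) describe sets of equivalent parameters in three-layer ReLU networks. Nguyen (2019) connects sublevel sets under width conditions that depend on the sample size. To our knowledge, none of these works determines the higher homotopy of the minima as a function of the number of spare neurons.

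We use two established ingredients. The first is the graph coloring complex $\mathrm{Hom}(K_r,K_m)$, whose homotopy type is due to Babson and Kozlov (2006). The second is identifiability of tanh networks, developed by Sussmann (1992), Fefferman (1994), and Vlačić and Bölcskei (2021). For tanh, our independence lemma is a form of the last of these results. We include a proof for polynomials in tanh, using the classical pole-order argument of differential algebra (Rosenlicht, 1972).

**Notation.** We write $[m]=\{1,\dots,m\}$, and $\simeq$ for homotopy equivalence. A nonempty space is *$k$-connected* if every map into it from a sphere of dimension at most $k$ extends to the ball. We write $\bigvee_B S^h$ for a wedge of $B$ spheres of dimension $h$; for $h=0$ it consists of $B+1$ points. The *segment diameter* $D(M)$ is the least $n$ such that any two points of $M$ are joined inside $M$ by a polygonal path with at most $n$ segments. The *order* of a critical point is the number of negative eigenvalues of its Hessian. Complete proofs are in the Appendix.

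## 2 Assignment Complexes

We first set the networks aside and consider $r$ tasks shared among $m$ units. A task may be split between several units, but a unit serves at most one task, possibly with a sign.

**Definition 2.1.** Let $g\in\{1,2\}$ and $m\ge r$. The **assignment complex** $X_g(r,m)$ is the space of real $m\times r$ matrices such that each row has at most one nonzero entry and each column has $\ell^1$-norm one. For $g=1$ we also require the entries to be nonnegative.

**Proposition 2.1.** *For $m\ge r\ge1$,*
$$X_g(r,m)\simeq\bigvee_{B_g(r,m)}S^{m-r},\qquad B_g(r,m):=\sum_{i=1}^r(-1)^{r-i}\binom ri(gi-1)^m .$$
*Moreover $B_g(r,m)>0$ unless $g=r=1$.*

The space $X_1(r,m)$ is $\mathrm{Hom}(K_r,K_m)$, and this case is due to Babson and Kozlov (2006, Propositions 4.5 and 4.6). Appendix A.1 extends their recursion to signs.

## 3 Foundations: The Expansion Manifold of 2-Layer ANNs

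Consider $f_\theta(x)=\sum_{i=1}^m a_i\sigma(w_i\cdot x)$ with $w_i\in\mathbb R^d$ and $a_i\in\mathbb R^q$. The teacher $f^*$ has $r$ neurons, with distinct incoming vectors $w_j^*$ and nonzero outgoing vectors $a_j^*$. Put $h=m-r\ge0$.

**Definition 3.1** (Şimşek et al., 2021). The **expansion manifold** $\Theta_{r\to m}$ consists of the parameters satisfying, for every $w\in\mathbb R^d$,
$$\sum_{i:\,w_i=w}a_i=\begin{cases}a_j^*&\text{if }w=w_j^*,\\0&\text{if $w$ is not a teacher vector.}\end{cases}$$

This set does not depend on $\sigma$, and all its points implement $f^*$.

**Theorem 3.1.** *For all $m\ge r$,*
$$\Theta_{r\to m}\simeq X_1(r,m)\simeq\bigvee_{B_1(r,m)}S^{h}.$$
*If $h\ge1$, then*
$$\frac{3(r-1)}h\le D(\Theta_{r\to m})\le3\Big\lceil\frac rh\Big\rceil+17 .$$

*Proof (Sketch).* Prescribe which student neurons copy which teacher neurons. The points obeying the prescription form a contractible set. These sets intersect in the same pattern as the open stars of the vertices of $X_1(r,m)$, which gives the homotopy type. For the diameter, exchanging the teacher neurons in pairs takes about $3r/2$ handovers. Each handover occupies spare capacity twice, and a segment provides $h$ units of capacity. See Appendices A.2 and A.4.

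For example, $\Theta_{2\to m}\simeq S^{m-2}$, and $\Theta_{3\to4}$ is homotopy equivalent to a wedge of $13$ circles.

## 4 Holes and Saddles in Overparameterized Landscapes

### 4.1 The set of global minima

Let $Z=\{\theta:f_\theta=f^*\}$. For continuous $\sigma$, this is the zero set of the population loss under any input distribution of full support. Şimşek et al. (2021, Theorem 4.2) prove $Z=\Theta_{r\to m}$ when $\sigma$ is smooth, $\sigma(0)\neq0$, and infinitely many even and infinitely many odd derivatives of $\sigma$ are nonzero at $0$. In that setting Theorem 3.1 describes all global minima.

Other activations, such as ReLU and softplus, have additional minima. These never fill the holes.

**Theorem 4.1.** *Let $\sigma$ be continuous and not a polynomial, and let the $w_j^*$ be nonzero and pairwise non-parallel. Then the inclusion $\Theta_{r\to m}\subset Z$ has a left homotopy inverse. In particular, $\widetilde H_h(Z)$ has rank at least $B_1(r,m)$, and for $r\ge2$ the set $Z$ is not $h$-connected.*

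### 4.2 Saddles forced by the topology

Parameter space is contractible, so each hole must be filled as the loss level rises. We add a small quadratic penalty to keep sublevel sets compact.

**Proposition 4.2.** *In the setting of Theorem 4.1, let $\mathcal L\ge0$ be a smooth function with zero set $Z$. For every $R>0$ there is $\lambda_0>0$ with the following property. For each $0<\lambda<\lambda_0$ and almost every $\theta_0$ with $\|\theta_0\|\le R$, the function*
$$\mathcal L(\theta)+\lambda\|\theta-\theta_0\|^2$$
*has at least $B_1(r,m)$ nondegenerate critical points of order $h+1$.*

### 4.3 Dependence on the width

Şimşek et al. show that an irreducible critical point of width $k$ generates $G(k,m)=\sum_{i=1}^k(-1)^{k-i}\binom ki i^m$ critical subspaces at width $m$. Pascal's rule gives $B_1(r,m)+B_1(r-1,m)=G(r-1,m)$ for $r\ge2$. Hence
$$B_1(r,m)=G(r-1,m)-G(r-2,m)+\dots\pm G(1,m).$$
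The number of holes is therefore the alternating sum of their saddle multipliers. For fixed $r\ge2$ it is asymptotic to $(r-1)^m$ as $m\to\infty$.

## 5 Multi-Layer ANNs

A network with $L\ge2$ layers has pre-activations
$$z^1=W^1x+b^1,\qquad z^{\ell+1}=W^{\ell+1}\sigma(z^\ell)+b^{\ell+1},$$
and output $f_\theta=z^L$. We regard these as functions of $x\in\mathbb R^d$. The biases are either all trainable or all absent. The teacher has the same depth, hidden widths $r_\ell\ge1$, and pre-activations $z^{*\ell}$. The student has hidden widths $m_\ell=r_\ell+h_\ell$ with $h_\ell\ge0$. As before, $Z=\{\theta:f_\theta=f^*\}$.

We fix a group of signs $\Lambda$ and put $g=|\Lambda|$. The choice $\Lambda=\{1\}$ is always allowed. The choice $\Lambda=\{\pm1\}$ is allowed if
$$\sigma(-t)=\varepsilon\sigma(t)+c\quad\text{for some }\varepsilon\in\{\pm1\},\ c\in\mathbb R,\tag{1}$$
where we require $c=0$ if there are no biases.

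**Definition 5.1.** Student neuron $i$ of hidden layer $\ell$ is a **copy** of teacher neuron $j$, with sign $s\in\Lambda$, if $z_i^\ell=s\,z_j^{*\ell}$. Let $E\subset Z$ be the set of zero-loss students that contain a copy of every hidden teacher neuron.

The teacher is **separated** if, in each hidden layer, the functions $s\,z_j^{*\ell}$ with $(j,s)\in[r_\ell]\times\Lambda$ are pairwise distinct. It is **irreducible** if, in addition, every hidden neuron has a nonconstant pre-activation and a nonzero outgoing vector.

The set $E$ contains the multi-layer expansion manifold of Şimşek et al.

**Theorem 5.1.** *For every real-analytic $\sigma$ and every separated teacher,*
$$E\simeq\mathbf X:=\prod_{\ell=1}^{L-1}X_g(r_\ell,m_\ell).$$

The next result shows that, for a large family of activations, there are no other minima.

**Theorem 5.2.** *Let $\sigma(t)=P(\tanh\kappa t)$, where $P$ is a nonconstant real polynomial and $\kappa>0$. Take $g=2$ if (1) holds, with biases present if $c\neq0$, and take $g=1$ otherwise. For every irreducible teacher we have $Z=E$, and therefore*
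$$Z\simeq\prod_{\ell=1}^{L-1}\ \bigvee_{B_g(r_\ell,m_\ell)}S^{h_\ell}.$$

This family contains tanh and the sigmoid ($g=2$), and the squared sigmoid ($g=1$). By the Weierstrass theorem, it is uniformly dense among continuous activations with finite limits at $\pm\infty$.

**Corollary 5.3.** *In the setting of Theorem 5.2:*

1. *For $k\ge0$, the set $Z$ is $k$-connected if and only if $h_\ell\ge k+1$ in every layer with $gr_\ell\ge2$.*
2. *The homology of $Z$ is torsion-free, with Poincaré polynomial $\prod_\ell\big(1+B_g(r_\ell,m_\ell)\,t^{h_\ell}\big)$.*
3. *With biases, every nonconstant function implemented by the student has an irreducible teacher with $r_\ell\le m_\ell$, so the theorem applies to it. For a constant function, $Z$ is contractible.*

For example, take an irreducible tanh teacher of widths 4-4-4 and a student of widths 5-5-5. Then $Z$ is connected, and its fundamental group is a product of three free groups of rank $5761$.

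**Theorem 5.4.** *In the setting of Theorem 5.2, suppose that all $h_\ell\ge1$, and put $\rho=\max_\ell r_\ell/h_\ell$. Then*
$$(g+2)\max\Big\{\frac{r_{L-1}-1}{h_{L-1}},\ \max_\ell\frac{r_\ell-1}{2h_\ell}\Big\}\le D(Z)\le(g+2)\lceil\rho\rceil+17 .$$
*If $\rho\le1$, then $D(Z)\le7$.*

Thus $|D(Z)-(g+2)\rho|\le21$ whenever the last hidden layer attains $\rho$. This includes all two-layer networks and all networks with the same teacher and student widths in every layer. The final assertion extends the seven-segment bound of Farrugia-Roberts to every depth.

**Proposition 5.5.** *In the setting of Theorem 5.2:*

1. *Suppose the student has $n_\theta$ parameters, and $N>n_\theta$ inputs are drawn independently from a distribution with a density. Almost surely, the students that agree with the teacher on these inputs form exactly the set $Z$.*
2. *Proposition 4.2 holds with at least $\operatorname{rank}\widetilde H_k(\mathbf X)$ critical points of order $k+1$, for every $k\ge0$.*

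The first part is the dimension count of Sontag (2002). It shows that the preceding results also describe finite training sets.

## 6 Conclusion & Discussion

We have replaced the connectedness of the global minima manifold by its full homotopy type, and the existence of polygonal paths by sharp bounds on their number of segments. For polynomials in tanh, both descriptions cover all global minima at every depth.

Three limitations remain. For activations such as ReLU and softplus we bound the homology from below, in two-layer networks, without determining it. When the last hidden layer does not attain $\rho$, our bounds on the segment diameter can differ by a factor of about two. Finally, the saddle count concerns a regularized loss and does not say whether training trajectories approach these saddles.

## Appendix A: Proofs

### A.1 The Assignment Complex

*Proof of Proposition 2.1.* Write $X(r,m)=X_g(r,m)$, and let $X(0,m)$ be a point. Fixing the positions and signs of the nonzero entries gives an open cell, which is a product of open simplices. A cell with $k$ nonzero rows has dimension $k-r$. So $X(r,m)$ is a CW complex of dimension at most $h=m-r$.

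We induct on $m$. For $h=0$ the complex consists of $g^rr!$ points. Let $r,h\ge1$. The matrices with zero last row form $A=X(r,m-1)$.

For a column $j$ and a sign $s$, consider the matrices whose last row is $ts\,e_j$ with $t\in[0,1]$. If $t<1$, deleting the last row and dividing column $j$ by $1-t$ gives a point of $A$. If $t=1$, deleting the last row and column $j$ gives a point of $Y=X(r-1,m-1)$. These matrices therefore form the mapping cylinder of the map $A\to Y$ that deletes column $j$. Hence $X(r,m)$ is a union of $gr$ mapping cylinders glued along $A$.

By induction $Y$ is $(h-1)$-connected, while $\dim A\le h-1$. So all these maps are null-homotopic. Replacing them by constant maps shows that $X(r,m)$ is homotopy equivalent to a wedge of $gr-1$ suspensions of $A$ and $gr$ copies of $Y$. It is thus a wedge of $h$-spheres, whose number satisfies
$$B(r,m)=(gr-1)B(r,m-1)+gr\,B(r-1,m-1),\qquad B(r,r)=g^rr!-1.$$
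This number is positive when $gr\ge2$.

There are $\binom mk g^k\sum_{i=0}^r(-1)^{r-i}\binom ri i^k$ cells with $k$ nonzero rows. Summing with the signs $(-1)^{k-r}$ gives the Euler characteristic
$$\chi=\sum_{i=0}^r(-1)^i\binom ri(1-gi)^m.$$
Since $\chi=1+(-1)^hB(r,m)$, the formula follows. ∎

### A.2 The Homotopy Type

We use the following standard form of the nerve theorem.

**Lemma A.1.** *Let a simplicial complex $Y$ be covered by finitely many subcomplexes $Y_v$. Let a metric space $X$ be covered by open sets $U_v$ with the same indices. Let $\psi:Y\to X$ be continuous with $\psi(Y_v)\subset U_v$. Suppose that, for every nonempty set of indices, $\bigcap Y_v$ and $\bigcap U_v$ are both empty or both contractible. Then $\psi$ is a homotopy equivalence.*

*Proof.* The map $\psi$ is a homotopy equivalence on each intersection. It therefore induces one between the homotopy colimits of the two diagrams of intersections. The projections of these colimits to $Y$ and $X$ are homotopy equivalences, and they commute with $\psi$. These two facts are the homotopy lemma and the projection lemma (Hatcher, 2002, §4.G; Welker et al., 1999). ∎

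A **labeling** $\tau$ gives some student neurons of each hidden layer $\ell$ one label $(j,s)\in[r_\ell]\times\Lambda$ each, using every $j$ at least once. It is a **placement** if every $j$ is used exactly once. Let $E_\tau\subset Z$ be the set of points at which every labeled neuron is the copy prescribed by its label. For a separated teacher, a neuron copies at most one teacher neuron. Hence $E$ is the union of the sets $E_v$ over all placements $v$.

The *row* of a neuron consists of its incoming weights and its bias. Fix a placement $v$. If neuron $i$ is a copy of $j$ with sign $s$, then $\sigma(z_j^*)$ equals $\sigma(z_i)$ for $s=1$, and $\varepsilon\sigma(z_i)+c$ for $s=-1$.

Substitute these expressions into the teacher's rows, and multiply by the sign of the desired label. For each label, and for each output neuron, this gives a **standard row**. It reads only the neurons labeled by $v$ in the preceding layer, or the input if the layer is the first. It computes the desired function whenever those neurons are the copies prescribed by $v$.

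For a labeling $\tau\supset v$, let $\Pi_{v,\tau}$ be the affine space of parameters in which all output neurons and all $\tau$-labeled neurons have their standard rows. The other rows are free. Write $\Pi_v=\Pi_{v,v}$.

**Lemma A.2.** *We have $\Pi_{v,\tau}\subset E_\tau$. Starting at any point of $E_\tau$, move the rows of the output neurons and of the labeled neurons linearly to their standard values, keeping the other rows fixed. This segment stays in $E_\tau$. In particular, $E_\tau$ is contractible.*

*Proof.* The inclusion follows by induction on the layer. We claim that along the segment no pre-activation changes as a function of $x$.

Suppose this holds for layer $\ell-1$. A neuron of layer $\ell$ with a fixed row is then unchanged. For a moving row, the initial and final values compute the same function, and the pre-activation is linear in the row. This proves the claim. The segments depend continuously on their starting points, so $E_\tau$ deformation retracts onto the affine space $\Pi_{v,\tau}$. ∎

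*Proof of Theorem 5.1.* By analyticity, two pre-activations agree everywhere if they agree on $[0,1]^d$. Thus $E_v$ is the zero set of one analytic function of $\theta$, namely the integral over this cube of the squared errors in its defining identities. By Łojasiewicz (1964), finitely many closed semianalytic subsets of Euclidean space are subcomplexes of a common locally finite triangulation. So $E$ is a simplicial complex covered by the subcomplexes $E_v$.

Write a point of $\mathbf X$ as a tuple of matrices $p=(p^\ell)$. For a labeling $\tau$, let $U_\tau$ be the open set on which $s\,p_{ij}^\ell>0$ whenever $\tau$ gives neuron $i$ of layer $\ell$ the label $(j,s)$. The sets $U_v$ cover $\mathbf X$. Each $U_\tau$ is star-shaped about the point whose nonzero entries are those prescribed by $\tau$, with equal absolute values within each column.

Consider a nonempty family of placements. If two of them give one neuron different labels, then $\bigcap E_v$ and $\bigcap U_v$ are both empty. Otherwise their union is a labeling $\tau$, and the intersections are $E_\tau$ and $U_\tau$. Both are contractible.

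It remains to construct a map. Use the supremum norm on $[0,1]^d$. Choose $\delta>0$ so that, within each layer, the open $\delta$-balls around the functions $s\,z_j^{*\ell}$ are disjoint. Put
$$u^\ell_{ijs}(\theta)=\max\{0,\ \delta-\|z_i^\ell-s\,z_j^{*\ell}\|\},\qquad \psi(\theta)_{ij}^\ell=\frac{\sum_s s\,u^\ell_{ijs}}{\sum_{i',s}u^\ell_{i'js}} .$$
This defines a continuous map $\psi:O\to\mathbf X$ on the open set $O\supset E$ where all denominators are positive. It sends $E_v$ into $U_v$. By Lemma A.1, $\psi|_E$ is a homotopy equivalence. ∎

*Proof of the homotopy type in Theorem 3.1.* Take $L=2$, no biases, $g=1$, and $\sigma=\exp$. The functions $e^{w\cdot x}$ are linearly independent for distinct $w$. Hence $E=Z=\Theta_{r\to m}$ for this activation. Apply Theorem 5.1 and Proposition 2.1. ∎

### A.3 No Other Global Minimum at Any Depth

Rescaling the hidden rows reduces Theorem 5.2 to $\kappa=1$.

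**Lemma A.3.** *Let $z_1,\dots,z_k$ be pre-activations from the $\ell$-th hidden layers of networks with activation $P\circ\tanh$. Suppose they are nonconstant and pairwise distinct up to sign. If $\sum_iQ_i(\tanh z_i)$ is constant for real polynomials $Q_i$, then every $Q_i$ is constant.*

*Proof.* Choose $x$ at which the values $z_i(x)$ are distinct up to sign. Choose $x'$ with $z_i(x')\ne z_i(x)$ for all $i$. Both choices are possible by analyticity. Restricting to the line through $x$ and $x'$ preserves the hypotheses, so we may work with one variable $t$.

**Step 1: affine functions.** Let $z_i=\alpha_it+\beta_i$. Replacing $Q_i(u)$ by $Q_i(-u)$ where necessary, assume $\alpha_i>0$. Discard the constant $Q_i$. If any terms remain, let $\alpha_1$ be the largest remaining slope.

The first term has a pole at the complex point where $z_1=\mathrm i\pi/2$. There, $z_i$ has imaginary part $\alpha_i\pi/(2\alpha_1)\in(0,\pi/2]$. So another term can have a pole there only if $\alpha_i=\alpha_1$ and $\beta_i=\beta_1$, which is excluded. The sum therefore has a pole and is not constant. By restriction to a line, this proves the lemma for affine functions of any number of variables.

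**Step 2: a tower of fields.** Let $V_1=\operatorname{span}_{\mathbb R}(1,t)$. Let $V_{\ell+1}$ be the real span of all $Q(\tanh z)$, with $z\in V_\ell$ and $Q$ a real polynomial. Every pre-activation of layer $\ell$ lies in $V_\ell$.

Inside the field of quotients of real-analytic functions on $\mathbb R$, define
$$K_0=\mathbb R(t),\qquad K_\ell=K_{\ell-1}(e^z:z\in V_\ell).$$
Then $V_\ell\subset K_{\ell-1}$, and each field is closed under differentiation. Consider the statement
$$(H_\ell):\qquad e^z\notin K_{\ell-1}\ \text{ for every nonconstant }z\in V_\ell .$$
Clearly $(H_1)$ holds. We assume $(H_\ell)$, write $K=K_{\ell-1}$, and deduce the lemma for $V_\ell$ and then $(H_{\ell+1})$.

First, exponentials of elements of $V_\ell$ with pairwise nonconstant differences are linearly independent over $K$. Otherwise, divide a shortest relation by its first term to get $1+\sum_i\gamma_ie^{y_i}=0$, with $\gamma_i\in K\setminus\{0\}$ and nonconstant $y_i\in V_\ell$. Its derivative is a shorter relation, so every $\gamma_ie^{y_i}$ has derivative zero. Then $e^{y_i}\in K$, contradicting $(H_\ell)$.

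Now let $z_1,\dots,z_k\in V_\ell$ be nonconstant and pairwise distinct up to sign. They generate a free abelian subgroup of $V_\ell/\mathbb R$. Choose representatives $\zeta_1,\dots,\zeta_n$ of a basis, and write $z_i=\nu_i\cdot\zeta+\beta_i$ with $\nu_i\in\mathbb Z^n$. By the preceding paragraph, the functions $Y_a=e^{\zeta_a}$ are algebraically independent over $K$. We have
$$\sum_iQ_i(\tanh z_i)=\Phi(Y),$$
where the rational function $\Phi$ has real coefficients and satisfies
$$\Phi(e^{\xi_1},\dots,e^{\xi_n})=\sum_iQ_i\big(\tanh(\nu_i\cdot\xi+\beta_i)\big)\qquad(\xi\in\mathbb R^n).\tag{2}$$
If some $Q_i$ is nonconstant, Step 1 shows that $\Phi$ is nonconstant. By algebraic independence, so is the function $\Phi(Y)$ of $t$. This proves the lemma for $V_\ell$.

**Step 3: the induction step.** Let $z\in V_{\ell+1}$ be nonconstant, and suppose that $y=e^z\in K_\ell$. After grouping terms, $z=\Phi(Y)$ as above. Enlarging the subgroup, we may also assume $y\in K(Y)$.

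By (2), $\Phi$ is bounded on the positive orthant. A nonconstant real Laurent polynomial is unbounded there, so the reduced denominator of $\Phi$ is not a monomial. Coprime polynomials remain coprime over a larger field. Hence $z$ has a pole at some prime element $\pi$ of the unique factorization domain $\mathcal R=K[Y_1^{\pm1},\dots,Y_n^{\pm1}]$.

Differentiation in $t$ preserves $\mathcal R$, and it multiplies each term of a Laurent polynomial by an element of $K$. We claim that $\pi$ does not divide $\pi'$. If $\pi'=\gamma\pi$, comparing the largest and smallest exponents of each variable gives $\gamma\in K$. Every term $u$ of $\pi$ then satisfies $u'=\gamma u$. Since $\pi$ is not a unit, it has at least two terms, and their ratio is constant. This contradicts algebraic independence.

It follows that $z'$ has a pole of order at least two at $\pi$. On the other hand, writing $y=\pi^eu$ with $u$ of order zero at $\pi$ shows that $y'/y=e\pi'/\pi+u'/u$ has a pole of order at most one. This contradicts $y'/y=z'$ and proves $(H_{\ell+1})$. ∎

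*Proof of Theorem 5.2.* Let $\theta\in Z$. Suppose that student neuron $i'$ of layer $\ell+1$ computes $s\,z_k^{*,\ell+1}$. For the output layer this holds with $i'=k$ and $s=1$. Then
$$\sum_iW^{\ell+1}_{i'i}\sigma(z_i^\ell)-s\sum_jW^{*,\ell+1}_{kj}\sigma(z_j^{*\ell})$$
is constant. Group the nonconstant pre-activations by equality up to sign. By Lemma A.3, each group contributes a constant polynomial. We claim that, for every $j$,
$$\sum_{i\text{ a copy of }j}\varepsilon_iW^{\ell+1}_{i'i}=s\,W^{*,\ell+1}_{kj},\tag{3}$$
where $\varepsilon_i=1$ for a positive copy and $\varepsilon_i=\varepsilon$ for a negative copy.

Let $\gamma$ be the difference of the two sides. If $g=2$, the group of $z_j^{*\ell}$ contributes $\gamma P(u)$ plus a constant, so $\gamma=0$. If $g=1$, it contributes $\gamma P(u)+\gamma'P(-u)$ for some $\gamma'$. Were $\gamma$ nonzero, constancy would force $P(-u)=(-1)^{\deg P}P(u)+c$. That is (1), which is excluded when $g=1$. This proves (3).

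We now descend through the layers. Suppose every teacher neuron of layer $\ell+1$ has a copy. For a teacher neuron $j$ of layer $\ell$, irreducibility provides $k$ with $W^{*,\ell+1}_{kj}\neq0$. The sum in (3) is then nonempty, so $j$ has a copy. Hence $Z=E$, and Theorem 5.1 and Proposition 2.1 finish the proof. ∎

*Proof of Corollary 5.3.* A nonempty wedge of $h$-spheres is $(h-1)$-connected and not $h$-connected. This gives part 1, and the Künneth formula gives part 2.

For part 3, start from any network implementing the function and repeatedly apply the following operations:

- absorb a neuron with constant pre-activation into the next biases;
- merge two neurons of one layer whose pre-activations agree up to a sign in $\Lambda$;
- delete a neuron whose outgoing vector is zero.

Each operation preserves the function and removes a neuron. If the function is nonconstant, no layer becomes empty, and the process ends at an irreducible teacher.

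If the function is constant, move the output weights linearly to zero and the output bias to that constant. Then move all other parameters to zero. This contracts $Z$. ∎

### A.4 Counting Line Segments

We prove Theorem 5.4 and the diameter bounds in Theorem 3.1 together. For the latter, take $\sigma=\exp$ as in Appendix A.2; identity (3) for the output layer then holds by Definition 3.1. In both cases $Z=E$.

**Upper bound.** Regard the teacher neurons as tokens and the student neurons as slots. A *round* changes a placement $v$ into a placement $v'$. Each token either keeps its slot and sign, or moves with any sign in $\Lambda$ to a slot that is vacant in $v$. All layers may act in the same round.

A round costs two segments. Indeed, $\tau=v\cup v'$ is a labeling. From any point of $\Pi_v$, one segment inside $\Pi_v$ reaches $\Pi_{v,\tau}\subset E_{v'}$. By Lemma A.2, a second segment reaches $\Pi_{v'}$.

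Each endpoint of the desired path is joined to some $\Pi_v$ by one segment, and one further segment joins any two points of the last such affine space. So $k$ rounds give a path with at most $2k+3$ segments. It remains to schedule one layer, with $r$ tokens and $h\ge1$ vacancies. Whenever a token moves, we give it its final sign.

In one round, move all tokens lying outside the set of target slots into the vacant target slots. The remaining task is a permutation of the target slots, and the other $h$ slots are available as buffers.

Order each cycle as $j_1,\dots,j_k$, so that the target of $j_a$ is the current slot of $j_{a-1}$, cyclically. One buffer resolves the cycle in $k+1$ moves: send $j_1$ to the buffer, advance $j_2,\dots,j_k$ in turn, and put $j_1$ in the last vacated slot. For $g=1$ we skip cycles of length one. In all cases the cost is at most $(g+2)k/2$.

List all tokens cycle by cycle, and cut the list into at most $h$ consecutive blocks of size at most $\lceil r/h\rceil$. Give each block its own buffer. The cuts may divide cycles into arcs, and we apply the same procedure to each arc as if it were a cycle. Running the blocks in parallel takes at most $(g+2)\lceil r/h\rceil/2$ rounds.

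All signs are now correct. Only the first token of each proper arc can be misplaced, and each block contains at most two proper arcs. The remaining permutation of at most $2h$ tokens is a product of two involutions on those tokens. Each involution consists of at most $h$ disjoint transpositions, so it takes three rounds.

The total is at most $7+(g+2)\lceil r/h\rceil/2$ rounds. Running all layers together gives $D(Z)\le(g+2)\lceil\rho\rceil+17$.

If $h\ge r$, two rounds suffice, as in Farrugia-Roberts (2023). Suppose $k$ tokens occupy target slots. There are $h-(r-k)\ge k$ vacant non-target slots, so one round clears all targets and a second fills them. This gives seven segments.

**Lower bound.** Fix a hidden layer and omit its index. Choose placements $v,v'$ that differ in this layer as follows:

- for $g=1$, exchange the slots of $\lfloor r/2\rfloor$ disjoint pairs of tokens;
- for $g=2$, keep all slots and reverse all signs.

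Choose endpoints in $\Pi_v$ and $\Pi_{v'}$ at which no unlabeled neuron of the layer is a copy. Zero rows achieve this in Theorem 5.4, and non-teacher incoming vectors achieve it in Theorem 3.1.

Consider a path in $Z$ with vertices $\theta_0,\dots,\theta_n$ joining these endpoints. By analyticity, an identity $z_i=s\,z_j^*$ holds either on an entire segment or at finitely many of its points.

Let $A_j^t$ be the set of neurons that copy $j$ throughout segment $t$, for $1\le t\le n$. It is nonempty because $Z=E$. Let $C_j^t$ be the set of copies of $j$ at $\theta_t$. Define also the singletons $A_j^0=C_j^0$ and $A_j^{n+1}=C_j^n$. For $0\le t\le n$,
$$A_j^t\cup A_j^{t+1}\subset C_j^t,\qquad\sum_j(|C_j^t|-1)\le h.\tag{4}$$

Put $\nu_j^t=|A_j^{t+1}\setminus A_j^t|$, the number of neurons that *enter* at $\theta_t$. Note that $\nu_j^0=0$. We claim that
$$\sum_{j}\sum_{t=1}^n\nu_j^t\ge\frac{(g+2)(r-1)}2.\tag{5}$$

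For $g=2$, the original holder of $j$ changes sign, so it is absent from some $A_j^t$ and must re-enter. Another neuron must enter in the meantime. This gives at least $2r$ entries.

For $g=1$, consider an exchanged pair $j,k$ with slots $i,i'$. Each of these neurons must enter for the other token. If no third neuron entered for $j$ or $k$, then $(A_j^t,A_k^t)$ would always be $(\{i\},\{i'\})$ or $(\{i'\},\{i\})$. At a vertex where the two alternatives switch, neuron $i$ would copy both $j$ and $k$, which is impossible. So there are at least $3\lfloor r/2\rfloor$ entries. This proves (5).

Since $\nu_j^t\le|C_j^t|-1$, (4) and (5) give $nh\ge(g+2)(r-1)/2$ in every hidden layer.

In the last hidden layer we gain a factor of two. We claim that, for $1\le t\le n$,
$$2\nu_j^t\le\big(|C_j^t|-|A_j^t|\big)+\big(|A_j^{t+1}|-1\big).\tag{6}$$
If $A_j^t$ and $A_j^{t+1}$ intersect, each bracket is at least $\nu_j^t$. This is always the case for $t=n$.

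Suppose instead that they are disjoint. Then the second bracket equals $\nu_j^t-1$. By (3), at every point of $Z$ the signed outgoing vectors $\varepsilon_ia_i$ of the copies of $j$ sum to $a_j^*$. At all but finitely many points of segment $t$, these copies are exactly the members of $A_j^t$, and likewise for segment $t+1$.

By continuity, at $\theta_t$ the sums over $A_j^t$, over $A_j^{t+1}$, and over $C_j^t$ all equal $a_j^*$. Since $a_j^*\ne0$, the set $C_j^t$ is strictly larger than the disjoint union of the other two. So the first bracket is at least $\nu_j^t+1$, which proves (6).

Summing (6) over $t$ and using $|A_j^{n+1}|=1\le|A_j^1|$ gives
$$2\sum_{t=1}^n\nu_j^t\le\sum_{t=1}^n(|C_j^t|-1).$$
Together with (4) and (5), this yields $nh\ge(g+2)(r-1)$. ∎

### A.5 Other Activations, Saddles, and Finite Samples

*Proof of Theorem 4.1.* We first show that every $\theta\in Z$ has, for each $j$, a nonzero incoming vector parallel to $w_j^*$. The argument is the classical differencing of ridge functions (see Pinkus, 2015).

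Suppose there is no such vector. For every student vector $w$, and every teacher vector $w\ne w_j^*$, choose $y$ with $w\cdot y=0$ and $w_j^*\cdot y=1$. Apply the differences with steps $ty$, for all these $y$, to the identity $f_\theta-f^*=0$. Every term except that of teacher neuron $j$ is annihilated. Since $a_j^*\neq0$, we get $\Delta_t^{m+r-1}\sigma=0$ for all $t$. By Fréchet's theorem, a continuous function with this property is a polynomial, a contradiction.

Now put
$$\varphi_j(w)=\max\Big\{0,\ \frac{|w\cdot w_j^*|}{\|w_j^*\|}-(1-\delta)\|w\|\Big\},$$
where $\delta>0$ is so small that the sets $\{\varphi_j>0\}$ are disjoint. The formula
$$\psi(\theta)_{ij}=\frac{\varphi_j(w_i)}{\sum_{i'}\varphi_j(w_{i'})}$$
defines a continuous map into $X_1(r,m)$ on an open set $O\supset Z$. It sends each piece $E_v$ of $\Theta_{r\to m}$ into $U_v$. By Lemma A.1 and the covers of Appendix A.2, its restriction to $\Theta_{r\to m}$ is a homotopy equivalence. Composing $\psi|_Z$ with a homotopy inverse of this restriction gives the required left inverse. ∎

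*Proof of Propositions 4.2 and 5.5(2).* Write $\mathbf X=X_1(r,m)$ in the first case. In both cases we have an open set $O\supset Z$ and maps $\iota:\mathbf X\to Z$ and $\psi:O\to\mathbf X$ with $\psi\iota\simeq\mathrm{id}$.

Let $F=\mathcal L+\lambda\|\theta-\theta_0\|^2$. Since $\iota(\mathbf X)$ is compact, there is $C$ such that $F<\lambda C$ on it for all $\lambda>0$ and $\|\theta_0\|\le R$. On $\{F\le\lambda C\}$ we have $\|\theta\|\le R+\sqrt C$ and $\mathcal L\le\lambda C$. The loss has a positive lower bound on the part of this ball outside $O$. Hence $\{F\le\lambda C\}\subset O$ for all sufficiently small $\lambda$, uniformly in $\theta_0$.

By Sard's theorem, almost every $\theta_0$ is a regular value of $\theta\mapsto\theta+\nabla\mathcal L(\theta)/(2\lambda)$. For such $\theta_0$, the function $F$ is a Morse function with compact sublevel sets. Choose a regular value $c$ slightly below $\lambda C$, so that $\iota(\mathbf X)\subset S:=\{F\le c\}\subset O$. Then $\widetilde H_k(\mathbf X)$ injects into
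$$\widetilde H_k(S)\cong H_{k+1}(\mathbb R^{n_\theta},S).$$
By the Morse inequalities (Milnor, 1963), the rank of the last group is at most the number of critical points of order $k+1$ above level $c$. ∎

*Proof of Proposition 5.5(1).* Suppose $\theta\notin Z$ agrees with the teacher at $x_1,\dots,x_N$. Some coordinate $u(\theta,x)$ of $f_\theta(x)-f^*(x)$ is not identically zero in $x$. By analyticity, for each $k$ there is a multi-index $\alpha_k$ with
$$\partial_x^{\alpha_k}u(\theta,x_k)=0,\qquad\nabla_x\partial_x^{\alpha_k}u(\theta,x_k)\ne0 .$$
Fix the coordinate and the multi-indices. The $N$ equations have independent differentials, so these conditions define a submanifold of dimension $n_\theta+Nd-N<Nd$ in the space of $(\theta,x_1,\dots,x_N)$. Its projection to the sample space has measure zero. There are only countably many choices of coordinate and multi-indices, so almost surely no such $\theta$ exists. ∎
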